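# Can SGD Guess the Hidden Index? Coarse Gaussian Estimation beyond Convexity, without a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the mean of a $d$-dimensional Gaussian when each sample is revealed only through a cell containing it. Convex cells admit a polynomial-time algorithm, while arbitrary cells make the problem NP-hard. Kalavasis, Mehrotra, and Zhou [KMZ25] observed that self-selection lies in between: its cells consist of $k$ convex pieces, and the index of the piece containing the sample is hidden. Their method for such cells needs a warm start at which the likelihood is convex.

We determine the cost of the hidden index. For every coarsening whose cells have $k$ convex pieces, we estimate a mean of norm at most $R$ in time $(dkR)^{O(\log k)}/\varepsilon^2$, with no warm start. We assume that the coarsening preserves information, and that the negative log-likelihood would grow quadratically if the index were revealed, both with fixed constants. The second assumption follows from the first when the pieces are axis-parallel boxes, as in self-selection, or affine subspaces. The exponent is optimal for statistical query algorithms: we prove a $d^{\Omega(\log k)}$ lower bound for cells consisting of $k$ points. Our main tool is a *tempered* stochastic gradient, which makes the problem at any distance from the truth look like a problem at distance $O(\sqrt{\log k})$.

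## 1 Introduction

Rounding, censoring and missing entries all replace a data point by a set that contains it. Such data are called *coarse* [HR91]. Fotakis, Kalavasis, Kontonis, and Tzamos [FKKT21] began the algorithmic study of Gaussian mean estimation from coarse data. They proved that the negative log-likelihood is convex when the cells are convex, and that the general problem is NP-hard. The convex case was recently settled by a polynomial-time algorithm [KMZZZ26].

Many natural cells are non-convex for one reason: a discrete label has been lost. In Roy's model of occupational choice [Roy51, CDIZ23], the analyst sees the largest of $k$ potential incomes, but not the occupation that pays it. As noted in [KMZ25], this is a coarse observation whose cell $\{z:\max_j z_j=y\}$ consists of $k$ boxes. A measurement made by an unknown one of $k$ linear sensors gives $k$ affine subspaces. A record linked to one of $k$ candidates gives $k$ points.

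For non-convex cells, [KMZ25] give a recipe for *local* convergence. Their conclusion points to the gap between the convex algorithms and the hardness result, and raises the possibility that structured cells allow *global* convergence. For self-selection regression with Gaussian covariates, Zhou [Zho26] has since found a polynomial-time algorithm based on moment identities specific to that model. We ask whether having few convex pieces is enough in itself.

**Definition 1 ($k$-Convex Coarsening).** A *coarsening* is a Markov kernel that turns $x\sim\mathcal N(\mu,I_d)$ into an observation $P$. We write $\mathcal M(\mu)$ for the law of $P$. The coarsening is *$k$-convex* if $P$ specifies convex sets $P_1,\dots,P_k$, and the kernel also produces a hidden index $J\in[k]$, such that the law of $x$ given $(P,J)$ is $\mathcal N(\mu,I)$ conditioned on $P_J$. For a lower-dimensional piece, conditioning refers to Lebesgue measure on its affine hull.

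This covers every fixed or random partition into cells of positive volume that are disjoint unions of at most $k$ convex sets. It also covers the self-selection partition.

The learner does not know the kernel. It receives independent samples from $\mathcal M(\mu^\star)$ and has an *imputation oracle*. Given an observed $P$ and any $\mu$, the oracle returns the weights $p_j=\Pr_\mu[J=j\mid P]$ and a draw from $\mathcal N(\mu,I)$ conditioned on a requested piece. These two operations also make up the stochastic gradient oracle of [KMZ25].

**Definition 2 (Information Preservation).** Let $M^\star=\{\mu:\mathcal M(\mu)=\mathcal M(\mu^\star)\}$. The coarsening is *$\alpha$-information preserving* if $M^\star$ is finite and, for all $\mu$,
$$\mathrm{d_{TV}}(\mathcal M(\mu),\mathcal M(\mu^\star))\ge\alpha\min\{1,\operatorname{dist}(\mu,M^\star)\}.$$

When $M^\star=\{\mu^\star\}$, this is the condition of [FKKT21, KMZZZ26] up to an absolute constant. A larger $M^\star$ allows for symmetries such as relabeling.

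**Definition 3 (Known-Index Growth).** Let $\mathcal M_{\rm idx}(\mu)$ be the law of $(P,J)$. The excess negative log-likelihoods without and with the index are
$$\mathcal L(\mu)=\mathrm{KL}(\mathcal M(\mu^\star)\,\|\,\mathcal M(\mu)),\qquad \mathcal L_{\rm idx}(\mu)=\mathrm{KL}(\mathcal M_{\rm idx}(\mu^\star)\,\|\,\mathcal M_{\rm idx}(\mu)).$$
The coarsening has *known-index growth* $\kappa>0$ if $\mathcal L_{\rm idx}(\mu)\ge\kappa\|\mu-\mu^\star\|^2$ for all $\mu$.

This is a condition on the convex problem in which the index is revealed. It allows $\mathcal L$ to have spurious local minima.

### 1.1 Our Contributions

Our main result is a global algorithm for $k$-convex coarsenings.

**Theorem 1.1 (Estimation without a Warm Start).** Consider a $k$-convex, $\alpha$-information preserving coarsening with known-index growth $\kappa$, and let $\|\mu^\star\|\le R$ with $R\ge1$. Given $k,\alpha,\kappa,R$ and $\varepsilon\in(0,1)$, an algorithm outputs $\widehat\mu$ such that $\operatorname{dist}(\widehat\mu,M^\star)\le\varepsilon$ with probability at least $0.9$. It uses at most
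$$n=(2dkR)^{c\log(2k)}+O\!\left(\frac{d}{\alpha^4\varepsilon^2}\right),\qquad c=\mathrm{poly}(1/\alpha,1/\kappa),$$
samples and oracle calls, and $O((d+k)n)$ arithmetic operations.

For the three kinds of cells described above, information preservation is the only assumption needed.

**Theorem 1.2 (Boxes and Subspaces).** Consider a $k$-convex, $\alpha$-information preserving coarsening. Suppose that all pieces are axis-parallel boxes (possibly unbounded or degenerate), or that all pieces are affine subspaces. Then it has known-index growth $\alpha^8/6$. Hence Theorem 1.1 holds with $c=\mathrm{poly}(1/\alpha)$.

For fixed $\alpha$ and $\kappa$, the running time is polynomial for every fixed $k$. It is $d^{O(\log k)}/\varepsilon^2$ when $2\le k\le \mathrm{poly}(d)$ and $R\le\mathrm{poly}(d)$. Already for $k=2$, we know of no earlier algorithm for this class that runs in less than exponential time.

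The exponent cannot be improved by statistical query (SQ) algorithms. Such an algorithm obtains expectations of $[-1,1]$-valued functions of the observation, up to an additive tolerance.

**Theorem 1.3 (Matching Lower Bound).** There are absolute constants $c_0,k_0>0$ such that, for $k_0\le k\le d$, there is a family of instances with the following properties.

1. Every cell consists of $k$ points, $\|\mu^\star\|=4\sqrt{\log k}$, $M^\star=\{\mu^\star\}$, $\alpha=1/25$ and $\kappa=1/2$.
2. The imputation oracle is explicit and is the same for all instances.
3. Every SQ algorithm with tolerance $d^{-c_0\log k}$ that finds $\mu^\star$ within distance $1$ with probability $1/2$ makes at least $2^{c_0\sqrt d}$ queries.

Unlike in the convex case, the dependence on $1/\alpha$ cannot be polynomial. The next statement is a variant of the hardness result of [FKKT21].

**Proposition 1.4.** Unless $\mathsf{RP}=\mathsf{NP}$, no algorithm achieves $\varepsilon=1/2$ in time $\mathrm{poly}(d,R,1/\alpha)$, even when each cell consists of at most two hyperplanes.

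**Remark 1.5 (Implementing the Oracle).** For boxes and subspaces, the oracle needs only linear algebra and one-dimensional truncated Gaussians. For general convex bodies it is an instance of log-concave sampling and integration [LV06]. Exactness is unnecessary. Relative error $\zeta$ in the weights and total variation error $\zeta$ in the draws change the law of the whole execution by $O(n\zeta)$.

**Organization of the rest of the paper.** Section 2 explains the ideas and states the algorithm. Section 3 discusses related works, and Section 4 gives an open problem. The appendices contain the proofs.

## 2 Technical Overview

Let $\gamma=\mathcal N(0,I)$ and $\mathcal N(b)=\mathcal N(b,I)$. Densities and $L^p$ norms of functions are taken with respect to $\gamma$. We write $\mu$ for the current guess and $r=\mu^\star-\mu$.

### 2.1 Gradients Far from the Truth

To obtain a stochastic gradient, take a fresh observation, choose a piece with probabilities $p_j$, and impute a point $z$ in it. The *plain gradient* $y=z-\mu$ has mean $-\nabla\mathcal L(\mu)$.

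**Challenge I: The likelihood ignores the true piece.** Far from the truth, the true piece may have weight $e^{-\Omega(\|r\|^2)}$. Plain gradients then come almost entirely from the wrong pieces. Guessing the indices of the $\Omega(d)$ samples needed for estimation costs $k^{\Omega(d)}$.

**Challenge II: Uniform weights lose control of the wrong pieces.** A uniformly chosen piece is the true one with probability $1/k$. However, the other pieces can lie anywhere, so the imputed points obey no moment bounds. Even the points imputed from true pieces are not Gaussian, since different pieces respond to $r$ in different ways.

### 2.2 Ingredient I: Tempered Gradients

We flatten the weights and add noise, using one parameter $\beta$ for both. The *$\beta$-tempered gradient* chooses piece $j$ with probability
$$w_j=\frac{p_j^\beta}{\sum_i p_i^\beta},$$
draws $z$ from $\mathcal N(\mu)$ conditioned on $P_j$, and returns
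$$y=\sqrt\beta\,(z-\mu)+\sqrt{1-\beta}\,g,\qquad g\sim\gamma .$$

**Lemma 2.1 (Tempering Rescales Distance).** For every $k$-convex coarsening and $0<\beta<1/2$, the density $q$ of the tempered gradient satisfies
$$\|q\|_2\le k\,e^{\beta\|r\|^2/2}\qquad\text{and}\qquad \mathbb E_{\mathcal N(2\sqrt\beta\,r)}\log q\ \ge\ \beta\,\mathcal L_{\rm idx}(\mu)-\log k .$$

The first bound holds because the added noise compensates for the extra weight on unlikely pieces. The second bound is where convexity enters. It says that $q$ is large in the direction of $r$, by an amount governed by the *known-index* likelihood. Hiding the index costs only the additive term $\log k$.

For fixed $\kappa$ and $\beta\asymp\log k/\|r\|^2$, every quantity in the lemma is independent of $\|r\|$.

### 2.3 Ingredient II: From a Density to a Direction

The mean of $q$ can be zero, or can point the wrong way. We instead learn a smoothed version of $q$ from its low-degree moments, and differentiate a function of it at a random point.

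**Lemma 2.2 (Finding a Direction).** Let $B\ge1$ and $\Delta>0$, and put $L=B^2+\log(2+1/\Delta)$. Let $q$ be a probability density with $\|q\|_2\le e^{B^2}$. Suppose that an unknown vector $b$ with $\|b\|\le B$ satisfies one of
$$\text{(a)}\quad \mathbb E_{\mathcal N(b)}\log q\ge\Delta B,\qquad\qquad \text{(b)}\quad \mathbb E_{\mathcal N(b)}\frac q{1+q}\ge\frac12+\Delta .$$
Given $B$, $\Delta$ and the case, an algorithm uses $(2d)^{O(L)}$ samples from $q$ and operations. With probability at least $e^{-O(L)}$, it outputs a unit vector $v$ with $\langle v,b\rangle\ge\Delta/128$.

Neither the correlation nor the success probability depends on $d$.

### 2.4 A Recipe for Global Convergence

Set
$$B^2=\frac{32\log(2k)}{\kappa},\qquad \theta=\frac{\kappa}{4096},\qquad \eta=\frac{\alpha^6}{25600}.$$

> **One run.** Start from $\mu=0$ and $\rho=R$. Before each move below, toss a fair coin, and skip the move on tails.
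>
> *Stage I.* While $\rho>B$, do the following. Apply Lemma 2.2(a) with $\Delta=\kappa B/32$ to tempered gradients with $\beta=B^2/(4\rho^2)$, and move by $\theta\rho v$. Whether or not the move was skipped, replace $\rho$ by $\rho\sqrt{1-\theta^2}$.
>
> *Stage II.* Repeat $\lceil B^2/\eta^2\rceil+1$ times. Apply Lemma 2.2(b) with $\Delta=\alpha^6/200$ to plain gradients, and move by $\eta v$.
>
> **The algorithm.** Make many independent runs, and select the endpoint with the smallest estimated value of $\mathcal L$. Run ordinary SGD from that point.

Stage I has only $O(\kappa^{-2}\log(2R))$ steps, so we can afford to repeat until every step of some run succeeds.

### 2.5 The Lower Bound

Hide $x\sim\mathcal N(Rv)$ among $k-1$ standard Gaussian points. For $R=4\sqrt{\log k}$ this preserves information, but averaging the points reveals $v$. We therefore correlate the points along $v$, subject to two exact constraints. Each point must remain standard Gaussian when $\mu=0$, so that we still have a coarsening. The whole list must have Gaussian moments up to degree $\Omega(\log k)$ when $\mu=Rv$.

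We meet both constraints using a function that is orthogonal to all low-degree polynomials under $\mathcal N(0,1)$, but reproduces their standard Gaussian means under $\mathcal N(R,1)$.

## 3 Related Works

**Inference with Coarse Data.** The closest works are [FKKT21, KMZZZ26, KMZ25]. For $k=1$, the algorithm of [KMZZZ26] is stronger than ours, since it is polynomial in $1/\alpha$ and needs no growth assumption. The recipe of [KMZ25] allows non-convex cells, but assumes a starting point in a region where the negative log-likelihood is convex. We take from it the view of a hidden index as a coarsening, and the final use of SGD.

**Learning with Self-Selection Biases.** Regression under unknown-index self-selection was studied in [CDIZ23, GM24, KMZ25, Zho26]. Our theorems concern mean estimation under general mechanisms and do not imply those results. In regression, each sample measures the parameters along a single covariate, so $\alpha$ in our normalization vanishes as $d$ grows.

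**List-Decodable Learning.** When the pieces are points, list-decodable mean estimation [CSV17, DKS18] can play the role of Stage I. In particular, [DKS18] reach distance $O(\sqrt{\log k})$ in quasi-polynomial time. The convex optimization framework of [CSV17] obtains its radius-independent guarantees for individually strongly convex losses. The loss of a convex piece can be flat in many directions.

**Origins of the Tools.** Raising posterior weights to a power is the device of deterministic annealing EM [UN98]. Lemma C.1 is known from the analysis of the proximal sampler [CCSW22], and we include a short proof in the style of [AC23]. Gradients of smoothed functions at random points were used to find relevant directions in [DMN19]. Randomized descent guided by moments appears in [LL18, CLS20]. Our lower bound uses the hidden-direction method and correlation argument of [DKS17, FGRVX17]. That method has also been applied to truncation [DKPZ24] and to missing data [DKP26].

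## 4 Conclusion and Discussion

For well-conditioned instances, the number of convex pieces measures the difficulty of coarse mean estimation. Our algorithm and the SQ lower bound meet at $d^{\Theta(\log k)}$. The lower bound already holds at distance $O(\sqrt{\log k})$ from the truth, so a polynomially distant start changes only the constant in the exponent.

For pieces other than boxes and subspaces, we had to assume known-index growth. In general, information preservation and convexity directly give only linear growth at large distances.

**Open Problem.** *Does Theorem 1.1 hold for arbitrary convex pieces under information preservation alone?*

## A Organization of the Appendix

Appendix B lists the standard facts that we use. Appendix C proves Theorem 1.1, and Appendix D proves Theorem 1.2. Appendix E proves Theorem 1.3 and Proposition 1.4.

## B Preliminaries and Notation

**Gaussians.** Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function on $\mathbb R$. The density of $\mathcal N(b)$ with respect to $\gamma$ is $\phi_b(x)=e^{\langle b,x\rangle-\|b\|^2/2}$, and $\|\phi_b\|_p=e^{(p-1)\|b\|^2/2}$.

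**The noise operator.** For $0<\tau<1$, let $T_\tau h(z)=\mathbb E\,h(\tau z+\sqrt{1-\tau^2}g)$ with $g\sim\gamma$. For a law $\pi$, let $\pi T_\tau$ be the law of $\tau z+\sqrt{1-\tau^2}g$ with $z\sim\pi$. If $\pi$ has density $h$, then $\pi T_\tau$ has density $T_\tau h$.

We have $T_\tau T_\sigma=T_{\tau\sigma}$, and $T_\tau$ multiplies the orthonormal Hermite polynomial $h_a$ by $\tau^{|a|}$. Moreover,
$$\mathbb E_{\mathcal N(b)}T_\tau h=\mathbb E_{\mathcal N(\tau b)}h,\qquad \nabla T_\tau h(z)=\frac{\tau}{\sqrt{1-\tau^2}}\,\mathbb E\big[g\,h(\tau z+\sqrt{1-\tau^2}g)\big].\tag{1}$$
If $h$ and $\nabla h$ are in $L^2(\gamma)$, then also $\nabla T_\tau h=\tau T_\tau\nabla h$.

**Fact B.1 (Hypercontractivity [Nel73]).** We have $\|T_\tau h\|_2\le\|h\|_{1+\tau^2}$. A polynomial $f$ of degree at most $m$ satisfies $\|f\|_4\le3^{m/2}\|f\|_2$. By Hölder's inequality, it also satisfies $\|f\|_1\ge3^{-m}\|f\|_2$.

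**Fact B.2 (Gibbs Variational Inequality).** For every law $\omega$, $\mathbb E_\omega f\le\mathrm{KL}(\omega\|\gamma)+\log\mathbb E_\gamma e^f$. Linear and quadratic choices of $f$ give $\|\mathbb E_\omega y\|^2\le2\,\mathrm{KL}(\omega\|\gamma)$ and, for unit $v$, $\mathbb E_\omega\langle v,y\rangle^2\le4\,\mathrm{KL}(\omega\|\gamma)+2$.

In the next two facts, $\pi$ is an identity-covariance Gaussian conditioned on a convex set. For a lower-dimensional set, the cited results are applied in its affine hull.

**Fact B.3 (Convex Domination [Har04]).** For every convex $f$, $\mathbb E_{z\sim\pi}f(z-\mathbb E_\pi z)\le\mathbb E_\gamma f$.

**Fact B.4 (Displacement Convexity [McC97; AGS08, Chapter 9]).** Suppose $\mathrm{KL}(\nu\|\pi)<\infty$. Let $(X_0,X_1)$ be a coupling of $\pi$ and $\nu$ that minimizes $W^2=\mathbb E\|X_1-X_0\|^2$. For $s\in[0,1]$, the law $\nu_s$ of $X_s=(1-s)X_0+sX_1$ satisfies
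$$\mathrm{KL}(\nu_s\|\pi)\le s\,\mathrm{KL}(\nu\|\pi)-\tfrac12s(1-s)W^2.$$

## C Proof of Theorem 1.1

When analyzing a gradient at $\mu$, we translate so that $\mu=0$ and $\mu^\star=r$. We write $\mathbb E_0$ for expectation over $(x,P,J)$ with $x\sim\gamma$. The true joint law has density $\phi_r(x)$ with respect to this law. Hence the true law of $P$ has density
$$\Lambda(P)=\mathbb E_0[\phi_r(x)\mid P]$$
with respect to $\mathcal M(0)$. Sums over pieces omit those with $p_j=0$, which have weight zero under every mean.

### C.1 Tempered Gradients

**Lemma C.1 (Entropy Contraction).** For $\pi,\nu$ as in Fact B.4 and $0<\tau<1$,
$$\mathrm{KL}(\nu T_\tau\|\pi T_\tau)\le\tau^2\,\mathrm{KL}(\nu\|\pi).$$

*Proof.* Take $s=\tau^2$, and compare the pair $(X_s,\ \tau X_1+\sqrt{1-s}\,g)$ with the pair $(X_0,\ \tau X_0+\sqrt{1-s}\,g)$. By the chain rule and convexity of KL, the divergence of the first from the second is at most
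$$\mathrm{KL}(\nu_s\|\pi)+\frac{s\,\mathbb E\|X_1-X_s\|^2}{2(1-s)}=\mathrm{KL}(\nu_s\|\pi)+\tfrac12s(1-s)W^2\le s\,\mathrm{KL}(\nu\|\pi).$$
The second coordinates have laws $\nu T_\tau$ and $\pi T_\tau$, so data processing finishes the proof. ∎

*Proof of Lemma 2.1.* Consider the triple formed by the imputed point, the observation and the chosen piece. It has density $\Lambda(P)w_J/p_J$ with respect to the law of $(x,P,J)$ under $\mathbb E_0$. Thus the imputed point has density
$$\widetilde q(x)=\mathbb E_0[\Lambda w_J/p_J\mid x],$$
and $q=T_{\sqrt\beta}\,\widetilde q$.

**Step 1 (The norm bound).** Since $\sum_ip_i^\beta\ge1$, we have $w_j\le p_j^\beta$. Therefore
$$\sum_jp_j(w_j/p_j)^{1+\beta}\le\sum_jw_j^\beta\le k.$$
Fact B.1 and two applications of Jensen's inequality give
$$\|q\|_2\le\|\widetilde q\|_{1+\beta}\le\big(k\,\mathbb E_0\Lambda^{1+\beta}\big)^{1/(1+\beta)}\le k\|\phi_r\|_{1+\beta}=k\,e^{\beta\|r\|^2/2}.$$

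**Step 2 (The cost of the index).** Let $\pi_j$ and $\pi_j^\star$ be $\gamma$ and $\mathcal N(r)$ conditioned on $P_j$. Let $p^\star$ be the weights under the true mean. With $P\sim\mathcal M(r)$, the chain rule gives
$$\mathbb E\,\mathrm{KL}(p^\star\|p)=\mathcal L_{\rm idx}-\mathcal L\le\mathcal L_{\rm idx},\qquad \mathbb E\sum_jp_j^\star\,\mathrm{KL}(\pi_j^\star\|\pi_j)=\frac{\|r\|^2}2-\mathcal L_{\rm idx}.\tag{2}$$
Here both losses are evaluated at the current guess. By the definition of $w$,
$$\mathrm{KL}(p^\star\|w)=\beta\,\mathrm{KL}(p^\star\|p)+(1-\beta)\sum_jp_j^\star\log p_j^\star+\log\sum_jp_j^\beta\le\beta\,\mathrm{KL}(p^\star\|p)+\log k.\tag{3}$$

**Step 3 (The gain).** Put $\tau=\sqrt{2\beta}$. The law $\mathcal N(\tau r)$ is the mixture $\mathbb E\sum_jp_j^\star\,\pi_j^\star T_\tau$. The law $Q$ with density $T_\tau\widetilde q$ is the mixture $\mathbb E\sum_jw_j\,\pi_jT_\tau$. In both mixtures, $P\sim\mathcal M(r)$. Data processing, Lemma C.1, (2) and (3) give
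$$\begin{aligned}\mathrm{KL}(\mathcal N(\tau r)\|Q)&\le\mathbb E\Big[\mathrm{KL}(p^\star\|w)+\tau^2\sum_jp_j^\star\,\mathrm{KL}(\pi_j^\star\|\pi_j)\Big]\\&\le\log k+\beta\|r\|^2-\beta\mathcal L_{\rm idx}.\end{aligned}$$
The left side equals $\beta\|r\|^2-\mathbb E_{\mathcal N(\tau r)}\log T_\tau\widetilde q$.

Finally, $q=T_{1/\sqrt2}T_\tau\widetilde q$. By Jensen's inequality and (1),
$$\mathbb E_{\mathcal N(\sqrt2\tau r)}\log q\ge\mathbb E_{\mathcal N(\tau r)}\log T_\tau\widetilde q\ge\beta\mathcal L_{\rm idx}-\log k.$$
Since $\sqrt2\,\tau=2\sqrt\beta$, this is the claim. ∎

### C.2 Finding a Direction

*Proof of Lemma 2.2.* Let $\psi(t)=B^{-1}\log(1+t)$ in case (a), and $\psi(t)=t/(1+t)$ in case (b). On $[0,\infty)$, both functions are concave and 1-Lipschitz, and they vanish at $0$. Since $\log(1+t)\ge\log2+\frac12\log t$, in both cases
$$\mathbb E_{\mathcal N(b)}\psi(q)\ge\psi(1)+\Delta/2.$$
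Write $T=T_{1/2}$, and define
$$u=Tq,\qquad f=T[\psi(u)],\qquad s=\nabla f,\qquad \nu=\int_0^1\mathcal N(4tb)\,dt.$$

**Step 1 ($s$ correlates with $b$).** By (1) and concavity,
$$\mathbb E_{\mathcal N(4b)}f=\mathbb E_{\mathcal N(2b)}\psi(Tq)\ge\mathbb E_{\mathcal N(b)}\psi(q),\qquad \mathbb E_\gamma f\le\psi(1).$$
Integrating the derivative of $t\mapsto\mathbb E_{\mathcal N(4tb)}f$ over $[0,1]$ gives $\mathbb E_\nu\langle s,b\rangle\ge\Delta/8$.

**Step 2 ($\mathbb E_\nu\|s\|^2\le4$).** In case (b), $0\le\psi\le1$, so (1) gives $\|s\|\le1$ everywhere.

In case (a), put $h=1+q$, so that $1+u=Th\ge1$. Let $\omega_z$ be the law with density $g\mapsto h(z/2+\sqrt3g/2)/Th(z)$. By (1), $\nabla\log Th(z)$ is $1/\sqrt3$ times the mean of $\omega_z$. Fact B.2 and Jensen's inequality give
$$\|\nabla\log Th(z)\|^2\le\tfrac23\mathrm{KL}(\omega_z\|\gamma)\le\tfrac43\log\frac{T[h^{3/2}](z)}{(Th(z))^{3/2}}\le\tfrac43\log T[h^{3/2}](z).$$
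For $t\in[0,1]$, Jensen's inequality, (1) and Hölder's inequality now give
$$\mathbb E_{\mathcal N(2tb)}\|\nabla\log Th\|^2\le\tfrac43\log\big(\|h\|_2^{3/2}\|\phi_{tb}\|_4\big)\le4B^2+2\log2.$$
Since $s=\frac1{2B}T[\nabla\log Th]$, we obtain $\mathbb E_\nu\|s\|^2\le(4B^2+2\log2)/(4B^2)\le4$.

**Step 3 (A random point is good).** Let
$$Y=\langle s,b\rangle-\frac\Delta{64}\|s\|-\frac\Delta{32},\qquad A=\{Y>0\}.$$
Steps 1 and 2 give $\mathbb E_\nu Y\ge\Delta/16$. Since $Y\le B\|s\|$, Cauchy–Schwarz gives $\nu(A)\ge(\Delta/32B)^2$. The density of $\nu$ has $L^2$ norm at most $e^{8B^2}$, so a second application gives
$$\gamma(A)\ge p_0:=(\Delta/32B)^4e^{-16B^2}\ge e^{-O(L)}.$$
On $A$ we have $\langle s/\|s\|,b\rangle\ge\Delta/64$ and $\|s\|\ge\Delta/(32B)$.

**Step 4 (Estimating $s$).** For $|a|\le m$, let $\widehat q_a$ be the average of $h_a$ over $N$ samples from $q$. Put $\widehat u=\sum_{|a|\le m}2^{-|a|}\widehat q_ah_a$. Fact B.1 gives $\mathbb E_\gamma[qh_a^2]\le e^{B^2}3^{|a|}$, and hence
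$$\mathbb E\|\widehat u-u\|_2^2\le\mathcal E:=\frac{(d+1)^me^{B^2}}N+4^{-m}e^{2B^2}.$$
Draw independent $z,g_1,\dots,g_N\sim\gamma$. With $\widehat u_+=\max\{\widehat u,0\}$, compute
$$\widehat s=\frac1{\sqrt3N}\sum_ig_i\,\psi\big(\widehat u_+(z/2+\sqrt3g_i/2)\big).$$
Output $v=\widehat s/\|\widehat s\|$, or any unit vector if $\widehat s=0$.

Given $\widehat u$ and $z$, the mean of $\widehat s$ is $\nabla T[\psi(\widehat u_+)](z)$. The operator $\nabla T$ has $L^2$ norm at most $1$, and $|\psi(\widehat u_+)-\psi(u)|\le|\widehat u-u|$. So the mean squared bias is at most $\mathcal E$.

By Cauchy–Schwarz and Fact B.1, the conditional variance averaged over $z$ is at most $d\,3^m\|\widehat u\|_2^2/N$. Thus
$$\mathbb E\|\widehat s-s(z)\|^2\le\mathcal E+\frac{2d\,3^m(e^{2B^2}+\mathcal E)}N.$$
Let $\zeta=\Delta^2/(2^{13}B^2)$. Suitable $m=O(L)$ and $N=(2d)^{O(L)}$ make the right side at most $p_0\zeta^2/2$.

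By Markov's inequality, with probability at least $p_0/2$ we have both $z\in A$ and $\|\widehat s-s(z)\|\le\zeta$. On this event, $v$ is within $2\zeta/\|s(z)\|\le\Delta/(128B)$ of $s(z)/\|s(z)\|$. Therefore $\langle v,b\rangle\ge\Delta/128$. ∎

### C.3 Plain Gradients

**Lemma C.2.** Let $r=\mu'-\mu$ for any $\mu'\in M^\star$, and let $\delta=\mathrm{d_{TV}}(\mathcal M(\mu),\mathcal M(\mu^\star))$. The plain gradient $y$ at $\mu$ has a density $q$ with the following properties.

1. $\|q\|_2\le e^{\|r\|^2/2}$.
2. $\mathbb E_{\mathcal N(r)}[q/(1+q)]\ge(1+\delta^2)/2$.
3. If $\|r\|=\operatorname{dist}(\mu,M^\star)\le\alpha$, then $\langle\mathbb Ey,r\rangle\ge2\alpha^2\|r\|^2$ and $\mathbb E\|y\|^2\le3d$.

*Proof.* All points of $M^\star$ give the same law of $P$, so we may treat $\mu'$ as the true mean. Then $q=\mathbb E_0[\Lambda\mid x]$, and part 1 follows from Jensen's inequality.

For part 2, concavity bounds the left side from below by
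$$\mathbb E_0\frac{\Lambda^2}{1+\Lambda}=\mathbb E_0\left[\frac{3\Lambda-1}4+\frac{(\Lambda-1)^2}{4(1+\Lambda)}\right]\ge\frac12+\frac{(\mathbb E_0|\Lambda-1|)^2}8=\frac{1+\delta^2}2.$$

For part 3, let $\chi^2=\mathbb E_0(\Lambda-1)^2$. Then $\chi\ge2\delta\ge2\alpha\|r\|$. Since $\mathbb Ey=\mathbb E_0[(\Lambda-1)x]$,
$$\chi^2=\mathbb E_0[(\Lambda-1)\phi_r(x)]=\langle\mathbb Ey,r\rangle+\mathbb E_0\big[(\Lambda-1)(\phi_r(x)-1-\langle r,x\rangle)\big].$$
The last factor has squared norm $e^{\|r\|^2}-1-\|r\|^2\le\|r\|^4$. Therefore
$$\langle\mathbb Ey,r\rangle\ge\chi(\chi-\|r\|^2)\ge2\alpha^2\|r\|^2.$$
Finally, $\mathbb E\|y\|^2\le\|q\|_2\sqrt{d^2+2d}\le3d$. ∎

### C.4 Completing the Proof

Put $L=B^2+\log(2/\alpha)$. Every call to Lemma 2.2 in the algorithm costs $(2d)^{O(L)}$. We show that each step of a run is *good* with conditional probability at least $e^{-O(L)}$, given that the earlier steps were good.

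**Stage I.** A step is good if it maintains $\|r\|\le\rho$. If $\|r\|\le\rho/2$, skipping the move is good.

Otherwise, let $b=2\sqrt\beta\,r=(B/\rho)r$, so that $\|b\|\le B$. Since $\beta<1/4$ and $\kappa\le1/2$, Lemma 2.1 gives $\|q\|_2\le ke^{B^2/8}\le e^{B^2}$. Together with known-index growth, it also gives
$$\mathbb E_{\mathcal N(b)}\log q\ge\frac{\kappa B^2}{16}-\log k\ge\frac{\kappa B^2}{32}.$$
By Lemma 2.2(a), with probability at least $e^{-O(L)}$ the move is made and $\langle v,r\rangle\ge\theta\rho$. In that case
$$\|r-\theta\rho v\|^2\le(1-\theta^2)\rho^2,$$
so the step is good. After $O(\kappa^{-2}\log(2R))$ good steps, the stage ends with $\|r\|\le B$.

**Stage II.** Call $\mu$ *accurate* if $\operatorname{dist}(\mu,M^\star)\le\alpha^2/10$. At an accurate point, a step is good if the move is skipped.

At any other point, $\delta\ge\alpha^3/10$. Parts 1 and 2 of Lemma C.2 then verify the hypotheses of Lemma 2.2(b) with $b=r$. So with probability at least $e^{-O(L)}$ the move is made and $\langle v,r\rangle\ge\eta$. We call such a step good. It decreases $\|r\|^2$ by at least $\eta^2$, which can happen at most $B^2/\eta^2$ times. Hence a run in which all steps are good ends at an accurate point.

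A run therefore succeeds with probability at least
$$p_{\rm run}=\exp\Big(-O\big(L\,(\kappa^{-2}\log(2R)+B^2\alpha^{-12})\big)\Big)\ge(2kR)^{-c\log(2k)}.$$
With probability $0.99$, one of $\lceil5/p_{\rm run}\rceil$ runs ends at an accurate point.

**Selection.** Every endpoint $\nu$ has norm at most $R_1=O(R/\theta+B^2/\eta)$. The gradient in $\mu$ of the log-likelihood of $P$ is $\mathbb E_\mu[x\mid P]-\mu$. Hence
$$\mathcal L(\nu)-\mathcal L(0)=-\mathbb E\langle y,\nu\rangle,$$
where $y$ is a plain gradient at $t\nu$ and $t$ is uniform on $[0,1]$.

The KL divergence of a plain gradient from $\gamma$ is at most $\log\|q\|_2^2\le\|r\|^2$. By Fact B.2,
$$\mathbb E\langle y,\nu\rangle^2\le R_1^2\big(4(R+R_1)^2+2\big).$$
This bound also justifies the exchange of integrals above. By Chebyshev's inequality and a union bound, $\mathrm{poly}(R_1,1/\alpha,1/p_{\rm run})$ samples estimate all these differences within $\alpha^4/400$, with probability $0.99$.

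By data processing, an accurate point has $\mathcal L\le\alpha^4/200$. So the selected point $\mu_0$ has $\mathcal L(\mu_0)\le\alpha^4/100$. Pinsker's inequality and information preservation give $\operatorname{dist}(\mu_0,M^\star)^2\le\alpha^2/200$.

**Final SGD.** Let $G=d/\alpha^4$ and $t_0=\lceil200G/\alpha^2\rceil+1$. Using a fresh plain gradient $y_t$ at $\mu_t$, set
$$\mu_{t+1}=\mu_t+\frac{y_t}{2\alpha^2(t+t_0)}.$$
Let $D_t=\operatorname{dist}(\mu_t,M^\star)^2$, and let $\sigma$ be the first time at which $D_t>\alpha^2$. For $t<\sigma$, part 3 of Lemma C.2 gives
$$\mathbb E[D_{t+1}\mid\mu_0,\dots,\mu_t]\le\Big(1-\frac2{t+t_0}\Big)D_t+\frac G{(t+t_0)^2}.\tag{4}$$
Summing (4) gives $\mathbb ED_{t\wedge\sigma}\le D_0+G/(t_0-1)\le\alpha^2/100$. Hence $\Pr[\sigma\le t]\le0.01$.

Since $t_0D_0\le2G$, induction on (4) also gives $\mathbb E[D_t\mathbf 1_{\sigma>t}]\le2G/(t+t_0)$. After $t=\lceil200G/\varepsilon^2\rceil$ steps, we therefore have $D_t\le\varepsilon^2$ with probability at least $0.98$.

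Adding the failure probabilities and the costs proves Theorem 1.1. ∎

## D Proof of Theorem 1.2

Translate so that $\mu^\star=0$. Write $C=(P,J)$ and $\bar x=\mathbb E[x\mid C]$. Since $\mathbb E\bar x=0$,
$$\mathcal L_{\rm idx}(\mu)=\mathbb E\Big[\tfrac12\|\mu\|^2-\log\mathbb E\big(e^{\langle\mu,x-\bar x\rangle}\mid C\big)\Big],\qquad \nabla^2\mathcal L_{\rm idx}(\mu)=I-\mathbb E\operatorname{Cov}_\mu(x\mid C).$$
Fact B.3 bounds all conditional central moments uniformly, which justifies differentiation under the expectation.

Because $M^\star$ is finite, Pinsker's inequality gives $\mathcal L_{\rm idx}(\mu)\ge\mathcal L(\mu)\ge2\alpha^2\|\mu\|^2$ near $0$. Thus
$$\nabla^2\mathcal L_{\rm idx}(0)=\mathbb E\,\bar x\bar x^\top\succeq4\alpha^2I.\tag{5}$$

**Affine subspaces.** The conditional covariance does not depend on $\mu$. So the Hessian is constant, and (5) gives growth $2\alpha^2$.

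**Boxes.** Given $C$, the coordinates are independent. Hence $\mathcal L_{\rm idx}$ is a sum of functions of single coordinates. Fix a coordinate, let $a_-\le a_+$ be the endpoints of its interval, and now let $x$ and $\bar x$ denote that coordinate. Its term is
$$\ell(t)=\mathbb E\,\ell_C(t),\qquad \ell_C(t)=\frac{t^2}2-\log\mathbb E\big(e^{t(x-\bar x)}\mid C\big).$$
By Fact B.3, each $\ell_C$ is nonnegative and convex, and $|\ell_C'''|\le2$. By reflection, it suffices to prove $\ell(t)\ge\alpha^8t^2/6$ for $t>0$.

**Case A ($t\le6\alpha^{-4}$).** By (5), $\ell''\ge2\alpha^2$ on $[0,\alpha^2]$. Convexity then gives
$$\ell(t)\ge\min\{\alpha^2t^2,\alpha^4t\}\ge\alpha^8t^2/6.$$

**Case B ($t>6\alpha^{-4}$).** Let $S=\alpha^{-4}$ and $p=\Pr[a_+\le S]$. We first bound $p$ from below.

If $a_+>S$ and $\bar x<0$, then $a_-<-a_+$. The interval then has Gaussian mass at least $1/2$, and
$$\bar x=\frac{\varphi(a_-)-\varphi(a_+)}{\Phi(a_+)-\Phi(a_-)}\ge-2\varphi(S)\ge-2\alpha^4.$$
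Using $\mathbb E\bar x=0$ and $\mathbb E\bar x^2\le1$, we get
$$\mathbb E|\bar x|=2\,\mathbb E\max\{-\bar x,0\}\le4\alpha^4+2\sqrt p.$$
On the other hand, $\mathbb E|\bar x|^3\le2$. So (5) and Cauchy–Schwarz give $\mathbb E|\bar x|\ge(\mathbb E\bar x^2)^2/2\ge8\alpha^4$. Hence $\sqrt p\ge2\alpha^4$.

Now use $\ell_C(t)\ge t^2/2-t(a_+-\bar x)$ on the event $a_+\le S$, and $\ell_C\ge0$ elsewhere. This gives
$$\ell(t)\ge\frac{pt^2}2-t(pS+\sqrt p)\ge p\Big(\frac{t^2}2-\frac{3t}{2\alpha^4}\Big)\ge\frac{pt^2}4\ge\alpha^8t^2.\qquad∎$$

## E Proofs of the Lower Bounds

### E.1 A Moment-Matching Coupling

Let $R=4\sqrt{\log k}$ and $m=\lfloor(\log k)/100\rfloor$. Put $\phi(t)=e^{Rt-R^2/2}$, and $\bar\phi(a)=\frac1k\sum_j\phi(a_j)$ for $a\in\mathbb R^k$. In this subsection, expectations are over standard Gaussians.

**Lemma E.1.** For $k\ge k_0$, there is a symmetric function $H:\mathbb R^k\to[\frac12,\frac32]$ such that

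1. $\mathbb E[H\mid a_i]=1$ for every $i$;
2. $\mathbb E[H\bar\phi f]=\mathbb Ef$ for every polynomial $f$ of degree at most $m$.

*Proof.* Define
$$S^2=\sum_{j\le m}\frac{R^{2j}}{j!},\qquad \omega=\Phi(-R/2)\le k^{-2},\qquad \lambda=\frac{3^{-m}}2.$$
The number $S$ is the norm of the projection of $\phi$ onto polynomials of degree at most $m$. The bound $S^2\le(eR^2/m)^m$ gives $243^mS^2\le k^{1/4}$. For large $k$ we also have $\sqrt\omega\le\lambda/2$. All polynomials below have degree at most $m$.

**Step 1 (A function of one variable).** We construct $U:\mathbb R\to\mathbb R$ such that, for every polynomial $f$,
$$\mathbb E[Uf]=0,\qquad \mathbb E[U\phi f]=\mathbb Ef,\qquad \|U\|_\infty\le4\cdot3^mS,\qquad k\|U\|_1\le12\cdot9^mS.\tag{6}$$
Write $\|\cdot\|_{(R)}$ for the norm of $L^2(\mathcal N(R,1))$, and let $I=[R/2,\infty)$. The set $I$ has mass $\omega$ under $\mathcal N(0,1)$, and its complement has mass $\omega$ under $\mathcal N(R,1)$. For polynomials $f_0,f_1$, Fact B.1 and Cauchy–Schwarz give
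$$\mathbb E[\mathbf 1_I|f_0+\phi f_1|]\ge\lambda\|f_1\|_{(R)}-\sqrt\omega\,\|f_0\|_2,$$
$$\mathbb E[\mathbf 1_{I^c}|f_0+\phi f_1|]\ge\lambda\|f_0\|_2-\sqrt\omega\,\|f_1\|_{(R)}.$$
With the weight $w=\mathbf 1_I+(\sqrt\omega/\lambda)\mathbf 1_{I^c}$, these combine to
$$\mathbb E[w|f_0+\phi f_1|]\ge\frac\lambda2\|f_1\|_{(R)}.$$

Expanding the density of $\mathcal N(0,1)$ with respect to $\mathcal N(R,1)$ in Hermite polynomials gives $|\mathbb Ef_1|\le S\|f_1\|_{(R)}$. Thus $f_0+\phi f_1\mapsto\mathbb Ef_1$ is a well-defined functional of norm at most $2S/\lambda$ on a subspace of $L^1(w\gamma)$.

By the Hahn–Banach theorem, it has the form $\mathbb E[U\,\cdot\,]$ with $|U|\le(2S/\lambda)w$. Since $w\le1$ and $\mathbb Ew\le3^{m+1}/k$, this proves (6).

**Step 2 (A function of the other variables).** On $\mathbb R^{k-1}$, define
$$F(a)=\frac1{k-1}\sum_i(\phi(a_i)-1),\qquad A=\Big\{a:\sum_i|U(a_i)|\le48\cdot81^mS\Big\}.$$
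By (6) and Markov's inequality, $\gamma(A^c)\le\lambda^2$. Fact B.1 and Cauchy–Schwarz then give $\mathbb E[\mathbf 1_A|f|]\ge\lambda\|f\|_2$ for every polynomial $f$. Also, $|\mathbb E[Ff]|\le S\|f\|_2/\sqrt{k-1}$.

The Hahn–Banach theorem gives a function $\Psi$, supported on $A$, such that
$$\mathbb E[\Psi f]=\mathbb E[Ff]\ \text{ for every polynomial }f,\qquad \|\Psi\|_\infty\le\frac{2\cdot3^mS}{\sqrt{k-1}}.$$
In particular, $\mathbb E\Psi=0$. By averaging over permutations, we may take $\Psi$ to be symmetric.

**Step 3 (The coupling).** Define
$$H(a)=1-\sum_{j=1}^kU(a_j)\Psi(a_{-j}).$$
If some $\Psi(a_{-j})$ is nonzero, then $\sum_{i=1}^k|U(a_i)|\le52\cdot81^mS$. Hence, for large $k$,
$$|H-1|\le\frac{104\cdot243^mS^2}{\sqrt{k-1}}\le\frac12.$$
Part 1 follows from $\mathbb EU=\mathbb E\Psi=0$.

For part 2, consider $\mathbb E[U(a_j)\Psi(a_{-j})\phi(a_l)f(a)]$, and integrate over $a_j$ first. By (6), the result is $0$ when $l\ne j$. When $l=j$, it equals
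$$\mathbb E\big[\Psi(a_{-j})\,\mathbb E_{a_j}f\big]=\mathbb E[F(a_{-j})f].$$
Since $\frac1k\sum_jF(a_{-j})=\bar\phi-1$, we conclude that
$$\mathbb E[H\bar\phi f]=\mathbb E[\bar\phi f]-\mathbb E[(\bar\phi-1)f]=\mathbb Ef.\qquad∎$$

### E.2 Proof of Theorem 1.3

**The instances.** Fix a unit vector $v$ and let $\mu^\star=Rv$. For a list $Z=(z_1,\dots,z_k)$, write $H_v(Z)=H(\langle v,z_1\rangle,\dots,\langle v,z_k\rangle)$.

Given $x$, choose $J$ uniformly and set $z_J=x$. Draw the other points with density $H_v$ with respect to $\gamma^{\otimes(k-1)}$, and reveal $Z$. This is a Markov kernel by part 1 of Lemma E.1.

Under mean $\mu$, the list has density $H_v\cdot\frac1k\sum_j\phi_\mu(z_j)$ with respect to $\gamma^{\otimes k}$. The weights are $p_j\propto e^{\langle\mu,z_j\rangle}$, so the oracle does not depend on $v$. The pair $(Z,J)$ determines $x$, so $\kappa=1/2$.

**Information preservation.** Since $H\ge1/2$, the total variation distance between two means is at least half of its value for $H\equiv1$. We bound the latter. Let
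$$A=\{z:\langle v,z\rangle\ge R/2,\ \ \phi_{\mu^\star}(z)>\phi_\mu(z)\}.$$
For $H\equiv1$, the list avoids $A$ with probability $(1-\mathcal N(\mu)(A))(1-\gamma(A))^{k-1}$. The second factor is at least $0.9$, because $\gamma(A)\le k^{-2}$.

Put $t=\|\mu-\mu^\star\|$ and draw $z\sim\mathcal N(\mu^\star)$. With probability at least $\Phi(-1)-k^{-2}\ge0.15$, we have both $\langle v,z\rangle\ge R/2$ and $\phi_\mu(z)/\phi_{\mu^\star}(z)\le e^{-t}$. Hence
$$\mathcal N(\mu^\star)(A)-\mathcal N(\mu)(A)\ge0.15(1-e^{-t})\ge0.09\min\{1,t\}.$$
As $\frac12\cdot0.9\cdot0.09>\frac1{25}$, this proves the claims about $\alpha$ and $M^\star$.

**Statistical queries.** Let $D_v$ be the density of the list under $\mu^\star$. It is the function $H\bar\phi$ applied to the projections on $v$. By Lemma E.1, $H\bar\phi-1$ has no Hermite component of degree at most $m$. Its squared norm is at most $\frac94e^{R^2}\le3k^{16}$.

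The projections on $v$ and on $v'$ are standard Gaussian vectors with correlation $\langle v,v'\rangle$. Therefore
$$\big|\mathbb E_{\gamma^{\otimes k}}[(D_v-1)(D_{v'}-1)]\big|\le3k^{16}|\langle v,v'\rangle|^{m+1}.\tag{7}$$
A random choice gives $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. These vectors define the family.

Put $\delta=d^{-(m+1)/16}$. Since $m+1\ge(\log k)/100$ and $d\ge k_0$, a large enough $k_0$ ensures $3k^{16}\le\delta^{-2}/2$. Fix a query $f$, and let $V$ be the set of vectors in the family with $\mathbb E_{\gamma^{\otimes k}}[f(D_v-1)]>\delta$. If $V$ is nonempty, then Cauchy–Schwarz and (7) give
$$\delta^2\le\Big\|\frac1{|V|}\sum_{v\in V}(D_v-1)\Big\|_2^2\le\frac{\delta^{-2}}2\Big(\frac1{|V|}+\delta^4\Big).$$
Hence $|V|\le\delta^{-4}=2^{O(\log^2d)}$. The same bound holds for $-f$.

Consider the SQ oracle that answers $\mathbb E_{\gamma^{\otimes k}}f$ whenever this answer is within $\delta$ of the truth. Fix the coins of an algorithm that makes $Q$ queries. For all but $2Q\delta^{-4}$ members of the family, it sees the same transcript and returns the same point. That point is within distance $1$ of at most one of the means $Rv$.

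Averaging over the coins, success probability $1/2$ forces $Q\ge2^{\Omega(\sqrt d)}$. Since $\delta\le d^{-(\log k)/1600}$, the theorem follows. ∎

### E.3 Proof of Proposition 1.4

We reduce from positive 1-in-3-SAT, which is NP-complete [Sch78]. The input is a list of $N$ triples of distinct indices. The task is to find $\sigma\in\{\pm1\}^d$ with $\sigma_a+\sigma_b+\sigma_c=-1$ for every triple $(a,b,c)$.

The coarsening picks one of the $d$ coordinates or $N$ triples uniformly. It reveals its choice, together with $|x_i|$ or $x_a+x_b+x_c$ respectively. Each cell consists of at most two hyperplanes.

Suppose a solution exists, and let $\mu^\star$ be one, so that $R=\sqrt d$. The revealed values have laws $|\mathcal N(1,1)|$ and $\mathcal N(-1,3)$. Thus samples can be simulated without knowing $\mu^\star$.

The function $t\mapsto\Pr[|t+g|\le1]$ is strictly decreasing in $|t|$ and has nonzero derivative at $1$. So, for an absolute constant $c_1>0$,
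$$\mathrm{d_{TV}}(\mathcal M(\mu),\mathcal M(\mu^\star))\ge\frac{c_1}{d+N}\Big(\sum_i\min\{1,\big||\mu_i|-1\big|\}+\sum_{(a,b,c)}\min\{1,|\mu_a+\mu_b+\mu_c+1|\}\Big).$$
In particular, $M^\star$ is exactly the set of solutions.

Let $\sigma$ be the sign vector of $\mu$. If $\sigma$ is a solution, the first sum is at least $\min\{1,\operatorname{dist}(\mu,M^\star)\}$. Otherwise some triple has $|\sigma_a+\sigma_b+\sigma_c+1|\ge2$. Then one of the four terms belonging to this triple and its coordinates is at least $1/2$.

Hence $\alpha=c_1/(2(d+N))$ is valid. An estimate within distance $1/2$ of $M^\star$ rounds to a solution, which can be verified. An algorithm running in time $\mathrm{poly}(d,R,1/\alpha)$ would therefore place 1-in-3-SAT in $\mathsf{RP}$. ∎
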